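# Limits of rectangular GLT symbols: spectral gaps and Cantor spectra on non-matching meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of rectangular generalized locally Toeplitz (GLT) sequences describes the spectrum of mixed finite element matrices through a matrix-valued symbol, provided that the two finite element spaces have dimensions in a fixed rational proportion. We show that this restriction is essential for the one-dimensional model problem on which the theory was first illustrated. We take constant coefficients, continuous elements of degrees $p\ge2$ and $1$, and two uniform meshes whose ratio tends to $\alpha>1$. For every irrational $\alpha$, the limiting spectrum of the Schur complement has infinitely many gaps, so no symbol of any size with finitely many continuous pieces can describe it. For all $\alpha$ outside a set of finite measure, the limiting spectrum is a Cantor set and no symbol is continuous on any open set. For $p=2$ and an exact ratio $a/b$, in lowest terms and larger than an absolute constant, the smallest size of a continuous symbol on a connected open domain is $b$.

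**Key words.** asymptotic eigenvalue distribution, rectangular GLT sequences, Schur complement, Taylor–Hood elements, non-matching meshes, quasi-periodic operators, Cantor spectrum

**AMS subject classifications.** 15A18, 15B05, 47B36, 65N30, 37C55

## 1. Introduction

When a system of differential equations is discretized by mixed finite elements (FEs), the unknowns belong to two spaces of different dimension, and the blocks that couple them are rectangular. To analyze such matrices, Barbarino, Garoni, Mazza, and Serra-Capizzano [4] extended the theory of generalized locally Toeplitz (GLT) sequences [12] to the rectangular case. Two features of their theory matter here.

- The matrices have size $Nr\times Ns$ with $r,s$ fixed. Their aspect ratio is therefore rational.
- The asymptotic spectrum is described by a matrix-valued function, the symbol. For constant coefficients in one dimension, the symbol is rational in ${\rm e}^{{\rm i}\theta}$, and the limiting spectrum has finitely many connected components.

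One may ask whether the first feature can be dropped while keeping some form of the second, perhaps with a larger symbol, more variables, or a few discontinuities. Some regularity must be required, since every distribution is trivially described by its quantile function. For matrices assembled from Toeplitz blocks of different sizes, rational proportions were treated in [11], with symbols whose size grows with the denominators, and irrational proportions were then handled in [1]. In this paper we show that, for mixed FEs, the answer is negative.

Our example is the model problem of [4, Section 6], with unit diffusion coefficient and parameter $\rho\ge0$. The first unknown is approximated by continuous elements of degree $p\ge2$ on $m$ equal cells, and the second by continuous linear elements on $n$ equal cells. For $p=2$ and $m=n$ this is the Taylor–Hood pair. Let $S_n$ be the Schur complement. Theorems 6.3 and 6.4 give the following.

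- If $m/n\to\alpha>1$ and $\alpha$ is irrational, the limiting spectrum of $nS_n$ has infinitely many gaps. No symbol with finitely many continuous pieces exists, whatever its size and number of variables.
- For all $\alpha\in(1,\infty)$ outside a set of finite measure, the limiting spectrum is a Cantor set, and no symbol is continuous on any open set. This holds, for instance, if $\alpha=\sqrt N$ and $N$ is a sufficiently large non-square integer.
- Suppose that $p=2$, $m/n=a/b>1$ in lowest terms, and $(1+\rho)(a/b)^3$ exceeds an absolute constant. Then the size of every continuous symbol on a connected open domain is a multiple of $b$. Grouping the cells into macro-elements gives size $b$, which is thus optimal.

The proofs go through a pentadiagonal quasi-periodic operator whose coefficients have a single jump in the third derivative. For quasi-periodic Schrödinger operators of finite smoothness, Cantor spectrum is known for generic small potentials [7], for specially constructed Fourier series [13], and for large cosine-like potentials [16]. A recent preprint [17] shows that, for potentials with Riemann-integrable derivative, the Lyapunov exponent vanishes in the interior of the spectrum. These results do not cover our operator, which is prescribed by the discretization and is not of Schrödinger type. The perturbation theorems in [5, 6] also require many more derivatives than we have.

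Several ideas are borrowed from this literature. Ruling out an interval of spectrum by means of Kotani theory is the strategy of Avila and Jitomirskaya [2]. The conflict between Kotani theory and a jump of the sampling function itself was found by Damanik and Killip [8]. Our KAM argument follows Eliasson [10], with the removal of non-resonant modes of Hou and You [14] and slowly growing scales as in Pöschel's version [15] of Rüssmann's method. The steps specific to our problem are the reduction in Section 4.2 and the identities in Sections 4.3 and 4.4, which turn the jump into gaps.

Section 2 fixes the notation and recalls the background. Section 3 develops tools for cocycles of low regularity. Section 4 studies the limit operator, whose properties are summarized in Section 5. Section 6 applies them to the FE matrices.

## 2. Preliminaries

### 2.1. General notation and terminology

- $\mathbb T=\mathbb R/\mathbb Z$, $\langle x\rangle={\rm dist}(x,\mathbb Z)$, and $\hat f(k)=\int_{\mathbb T}f(t){\rm e}^{-2\pi{\rm i}kt}{\rm d}t$.
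- Given $\alpha\in\mathbb R$, we set $f^\pm(t)=f(t\pm\alpha)$. The closure of $\mathbb Z\alpha$ in $\mathbb T$ is denoted by $\mathbb T_\alpha$ and carries its Haar probability measure. It equals $\mathbb T$ if $\alpha$ is irrational, and has $b$ points if $\alpha=a/b$ in lowest terms.
- For $\gamma>0$ and $\tau\ge1$, we write $\alpha\in{\rm DC}(\gamma,\tau)$ if $\langle k\alpha\rangle\ge\gamma|k|^{-\tau}$ for all integers $k\ne0$. This forces $\gamma\le1/2$.
- A *gap* of a compact subset of $\mathbb R$ is a bounded component of its complement. A *Cantor set* is a non-empty compact nowhere dense set without isolated points.
- $\mathbf e_1,\mathbf e_2$ is the canonical basis of $\mathbb C^2$, and $\|\cdot\|$ is the spectral norm.
- $C,c$ are positive constants that may change from line to line. They may depend on the degree $p$ and on the exponents $\sigma,\tau$ below, but not on $\alpha$, $\gamma$, or $\varepsilon$.

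### 2.2. Spectral distribution and continuous symbols

A sequence $\{X_n\}_n$ of Hermitian matrices has *limiting distribution* $\mu$ if the normalized counting measures of their eigenvalues converge weakly to the probability measure $\mu$. We call ${\rm supp}\,\mu$ the *limiting spectrum*.

**Definition 2.1.** Let $f:D\subset\mathbb R^d\to\mathbb C^{s\times s}$ be measurable, with $0<|D|<\infty$. We say that $f$ is a *symbol* of $\{X_n\}_n$, and write $\{X_n\}_n\sim_\lambda f$, if
$$\int F\,{\rm d}\mu=\frac1{|D|}\int_D\frac1s\sum_{i=1}^sF(\lambda_i(f(x)))\,{\rm d}x,\qquad F\in C_c(\mathbb C).$$
We say that $f$ *has $J$ continuous pieces* if it is continuous on each of $J$ connected open subsets of $D$ that cover $D$ up to a null set.

**Lemma 2.2.** *Let $f$ be an $s\times s$ symbol of a sequence with limiting distribution $\mu$.*

1. *If $f$ has $J$ continuous pieces, then ${\rm supp}\,\mu$ has at most $sJ$ connected components. If $J=1$, then $s\,\mu((-\infty,x])$ is an integer for every real $x\notin{\rm supp}\,\mu$.*
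2. *If $\mu$ has no atoms and ${\rm supp}\,\mu$ is nowhere dense, then $f$ is continuous on no non-empty open set.*

*Proof.* Let $f$ be continuous on a connected open set. On this set, its eigenvalues belong to ${\rm supp}\,\mu$ almost everywhere, hence everywhere. When arranged in increasing order they are continuous, so each of them stays in one component of ${\rm supp}\,\mu$. This gives item 1. In the situation of item 2, the eigenvalues would be constant and $\mu$ would have an atom. ∎

### 2.3. An algebra of functions with jumps

Let $\mathscr X$ be the space of all $f\in C^2(\mathbb T)$ whose distributional derivative $f^{(4)}$ is the sum of an $L^1$ function and an absolutely convergent series of point masses on $\mathbb Z\alpha$. For any fixed $h>0$, Leibniz's rule shows that
$$\|f\|_{\mathscr X}=\sum_{i=0}^3\frac{h^i}{i!}\|f^{(i)}\|_\infty+\frac{h^4}{4!}\|f^{(4)}\|_{\rm TV}$$
is a Banach algebra norm. The value of $h$, which depends only on $p$, is chosen in Section 4.1. The maps $f\mapsto f^\pm$ are isometries, and $\mathscr X$ is closed under composition with smooth functions. For matrices over $\mathscr X$ we use the largest row sum of the norms of the entries.

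The jumps $[f](t)=f'''(t+)-f'''(t-)$ are absolutely summable and satisfy $[fg]=[f]g+f[g]$. Moreover,
$$|\hat f(k)|\le C\|f\|_{\mathscr X}(1+|k|)^{-4}.\tag{2.1}$$
If $\alpha$ is irrational, the Riemann–Lebesgue lemma and dominated convergence give
$$(2\pi k)^4\hat f(k)\to\sum_{j\in\mathbb Z}[f](j\alpha)\qquad\text{as }|k|\to\infty\text{ with }\langle k\alpha\rangle\to0.\tag{2.2}$$

### 2.4. Cocycles

A *cocycle* is a continuous map $A:\mathbb T_\alpha\to{\rm GL}_2(\mathbb C)$. An *orbit* is a sequence $(V_j)_{j\in\mathbb Z}$ in $\mathbb C^2$ such that $V_{j+1}=A(t+j\alpha)V_j$ for some fixed $t\in\mathbb T_\alpha$. We call $A$ *hyperbolic* if it has no non-zero bounded orbit. Its Lyapunov exponent is
$$L(A)=\lim_{j\to\infty}\frac1j\int\log\|A(t+(j-1)\alpha)\cdots A(t)\|\,{\rm d}t.$$
Both notions are invariant under a conjugation $A\mapsto B^+AB^{-1}$ with $B,B^{-1}$ bounded.

A fixed unitary matrix conjugates ${\rm SL}_2(\mathbb R)$ to ${\rm SU}(1,1)$. It turns symmetric matrices into Hermitian ones, rotations into the matrices
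$$R_\theta={\rm diag}({\rm e}^{\pi{\rm i}\theta},{\rm e}^{-\pi{\rm i}\theta}),$$
and the Möbius action on the upper half-plane into the action on the unit disk. We shall use two facts.

**C1.** *If $M\in{\rm SU}(1,1)$ is Hermitian, $M_{12}\neq0$, and $\|F(t)\|\le c\min(1,|M_{12}|)$ for all $t$, then $M{\rm e}^F$ is hyperbolic. Here $c$ is absolute.*

Indeed, $M$ is unitarily similar to $\pm{\rm diag}(\lambda,1/\lambda)$ with $\lambda\ge1+|M_{12}|$. In this basis, let $S$ be the supremum of the moduli of the coordinates of a bounded orbit. Estimating the first coordinate backward and the second forward gives $S\le(1/\lambda+C\|F\|_\infty)S$, so $S=0$.

A family of ${\rm SL}_2(\mathbb R)$ cocycles $C_E$ is *monotonic* if $\det[C_E(t)v,\partial_EC_E(t)v]\ge c\|v\|^2$ for all $E$, $t$, and $v\in\mathbb R^2$.

**C2** (Avila and Krikorian [3, Theorem 2.1]). *Let $C_E$ be monotonic and analytic in $E$. If $L(C_E)=0$ for all $E$ in an open interval, then on that interval there are $B_E\in C(\mathbb T_\alpha,{\rm SL}_2(\mathbb R))$, depending analytically on $E$, that conjugate $C_E$ to a cocycle of rotations.*

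## 3. Cocycles of low regularity

### 3.1. Removal of non-resonant modes

Fix $\sigma>0$. For $K\ge1$, set
$$|f|_K=\sum_k|\hat f(k)|\Bigl(1+\frac{|k|}K\Bigr)^\sigma,\qquad\left|\begin{bmatrix}f_1&f_2\\ \bar f_2&\bar f_1\end{bmatrix}\right|_K=|f_1|_K+|f_2|_K.$$
These norms are submultiplicative. The second one dominates the supremum norm and equals $\|\cdot\|$ on constants. If $\alpha=a/b$, we use the Fourier transform of the finite group $\mathbb T_\alpha$. The modes are then the residues modulo $b$, represented by integers of least modulus.

Given sets of modes $\mathcal I_1=-\mathcal I_1$ and $\mathcal I_2$, let $\Pi$ be the projection that retains the modes $\mathcal I_1$ of $f_1$ and the modes $\mathcal I_2$ of $f_2$. Throughout, $F,G,Y,Z$ take values in the Lie algebra ${\rm su}(1,1)$.

**Lemma 3.1.** *There is a small absolute constant $c_1>0$ with the following property. Let $0<\delta\le1$, and suppose that $\langle k\alpha\rangle\ge\delta$ on $\mathcal I_1$ and $\langle k\alpha-\theta\rangle\ge\delta$ on $\mathcal I_2$. If $|F|_K\le c_1\delta$, then $R_\theta{\rm e}^F$ is conjugate to $R_\theta{\rm e}^G$, where $\Pi G=0$ and*
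$$|G-(F-\Pi F)|_K\le\frac{|F|_K}{c_1\delta}\,|\Pi F|_K.\tag{3.1}$$
*For fixed $\delta,\mathcal I_1,\mathcal I_2$, the function $G$ depends continuously on $(\theta,F)$.*

*Proof.* On the range of $\Pi$, consider the linear map $Y\mapsto Z=R_\theta^{-1}Y^+R_\theta-Y$. It multiplies the modes by ${\rm e}^{2\pi{\rm i}k\alpha}-1$ or ${\rm e}^{2\pi{\rm i}(k\alpha-\theta)}-1$. Hence it is invertible, and $|Y|_K\le|Z|_K/(4\delta)$. We have
$${\rm e}^{Y^+}R_\theta{\rm e}^F{\rm e}^{-Y}=R_\theta{\rm e}^{Y+Z}{\rm e}^F{\rm e}^{-Y}=R_\theta{\rm e}^{Z+F+\mathcal N(Y,Z,F)}.$$
Here $\mathcal N$ is a convergent non-commutative power series with terms of degree at least 2. It vanishes if $Z=F=0$ and if $Y=Z=0$. Consequently, for small arguments,
$$|\mathcal N|_K\le C(|Y|_K+|Z|_K)(|Z|_K+|F|_K).$$
For the same reason, its derivative in $Y$ is $O(|Z|_K+|F|_K)$, and its derivative in $Z$ is $O(|Y|_K+|Z|_K+|F|_K)$.

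Regard $Y$ as a function of $Z$. On the ball $|Z|_K\le2|\Pi F|_K$, the term $\mathcal N$ has norm at most $C\delta^{-1}|F|_K|\Pi F|_K$ and Lipschitz constant at most $Cc_1$. For small $c_1$, the map $Z\mapsto-\Pi F-\Pi\mathcal N$ is therefore a contraction of this ball. Its fixed point depends continuously on the data and gives $G=(I-\Pi)(F+\mathcal N)$. ∎

We always apply the lemma with $\mathcal I_1=\{0<|k|\le N\}$ and with $\mathcal I_2$ containing all modes $|k|\le N$ except possibly one, $k_*$. A further conjugation by $R_{-k_*t}$ multiplies $G_{12}$ by ${\rm e}^{-2\pi{\rm i}k_*t}$ and produces
$$R_{\theta-k_*\alpha}\,{\rm e}^{G_0+G_1(t)},\qquad|G_1|_N\le(3K/N)^\sigma|G^{>N}|_K.\tag{3.2}$$
Here $G_0$ is the constant with first row $(\hat G_{11}(0),\hat G_{12}(k_*))$, and $G^{>N}$ is the part of $G$ with modes $|k|>N$. The estimate holds because $1+|k-k_*|/N\le3|k|/N$ when $|k|>N\ge|k_*|$.

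### 3.2. Vanishing of the Lyapunov exponent

**Lemma 3.2.** *Let $M\in{\rm SU}(1,1)$, $0<\kappa\le1/4$, and $\varkappa\ge\max(\kappa,|M_{12}|)$. There is $P\in{\rm SU}(1,1)$ with $\|P\|^2\le4\varkappa/\kappa$ such that $PMP^{-1}$ has one of the following forms:*

- *(a) $R_\theta$;*
- *(b) $\pm{\rm e}^{F_0}$ with $\|F_0\|\le2\kappa$;*
- *(c) a Hermitian matrix whose off-diagonal entries have modulus at least $\kappa$.*

*Proof.* We work in ${\rm SL}_2(\mathbb R)$. After conjugation by a rotation, the matrix is $\left[\begin{smallmatrix}x&y_1\\y_2&x\end{smallmatrix}\right]$, with $|y_1|\ge|y_2|$ and $|y_1+y_2|\le2\varkappa$. Conjugation by ${\rm diag}(\lambda^{-1/2},\lambda^{1/2})$ replaces $y_1,y_2$ with $y_1/\lambda,\lambda y_2$. Take the smallest $\lambda\ge1$ for which $|y_1|/\lambda\le\max(\kappa,\lambda|y_2|)$.

If both new entries have modulus at most $\kappa$, we are in case (b). Otherwise their moduli are equal, and we are in case (a) or (c), according to their signs.

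If $|y_1|\le4\varkappa$, then $\lambda\le4\varkappa/\kappa$. If $|y_1|>4\varkappa$, then $|y_2|\ge|y_1|/2$ and $\lambda\le\sqrt2$. ∎

**Proposition 3.3.** *Let $\sigma>2\tau$. There is $c=c(\sigma,\tau)>0$ with the following property. Suppose that $\alpha\in{\rm DC}(\gamma,\tau)$, that $M\in{\rm SU}(1,1)$ satisfies $\|M\|\le4$, and that $A:\mathbb T\to{\rm SU}(1,1)$ satisfies $|A-M|_1\le c\gamma^2$. Then $A$ is hyperbolic or $L(A)=0$.*

*Proof.* Assume that $A$ is not hyperbolic. Let $\eta\le c_1/4$ be a small absolute constant, and let $\Lambda=\Lambda(\sigma,\tau)$ be large. Set
$$K_l=\Lambda^l,\qquad\delta_l=\tfrac12\gamma(2K_{l+1})^{-\tau}.$$
We prove that, for every $l\ge0$, the cocycle $A$ is conjugate to $R_\theta{\rm e}^{F_0+F_1(t)}$, where $F_0$ is constant and
$$\|F_0\|\le c_1\delta_l/2,\qquad|F_1|_{K_l}\le\eta\delta_l,\qquad F_0=0\ \text{ or }\ \theta\in\mathbb Z.\tag{3.3}$$
This gives $0\le L(A)\le c_1\delta_l\to0$.

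To obtain (3.3), it suffices to conjugate $A$ to $M'{\rm e}^{G_3}$, where $|G_3|_{K_l}\le\eta\delta_l/2$ and $M'$ has one of the forms in Lemma 3.2 with $\kappa=c_1\delta_l/4$. Indeed, case (c) is excluded by **C1** if $\eta$ is small. Case (a) gives (3.3) with $F_0=0$. In case (b), we write ${\rm e}^{F_0}{\rm e}^{G_3}={\rm e}^{F_0+F_1}$, with $|F_1|_{K_l}\le2|G_3|_{K_l}$.

For $l=0$, apply Lemma 3.2 to $M$ with $\varkappa=4$. The perturbation becomes at most $Cc\gamma^2/\delta_0$, which is below $\eta\delta_0/2$ if $c$ is small.

Now assume (3.3), and put $N=K_{l+1}$. If $\langle k_*\alpha-\theta\rangle<\delta_l$ for some $|k_*|\le N$, the Diophantine condition gives $\langle k\alpha-\theta\rangle\ge\delta_l$ for all the other $|k|\le N$. We let $\mathcal I_2$ consist of these other modes. If there is no such $k_*$, we take $\mathcal I_2=\{|k|\le N\}$ and $k_*=0$.

When $\theta\in\mathbb Z$, the first alternative occurs with $k_*=0$. Thus $\Pi F_0=0$ in all cases, and Lemma 3.1 gives
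$$|G-F_0|_{K_l}\le|F_1-\Pi F_1|_{K_l}+|\Pi F_1|_{K_l}\le\eta\delta_l.$$
By (3.2), $A$ is conjugate to $M''{\rm e}^{G_2}$, where $M''=R_{\theta-k_*\alpha}{\rm e}^{G_0}$ and
$$|M''_{12}|\le\delta_l,\qquad|G_2|_N\le C\Lambda^{-\sigma}\eta\delta_l.$$
Apply Lemma 3.2 to $M''$ with $\varkappa=\delta_l$ and $\kappa=c_1\delta_{l+1}/4$. Then $\|P\|^2\le C\Lambda^\tau$, and $G_3=PG_2P^{-1}$ satisfies
$$|G_3|_{K_{l+1}}\le C\Lambda^{2\tau-\sigma}\eta\delta_{l+1},$$
with $C$ independent of $\Lambda$. Since $\sigma>2\tau$, a sufficiently large $\Lambda$ completes the induction. ∎

### 3.3. Regularity of invariant sections

The conjugacy in **C2** is only continuous in $t$. The next lemma shows that the associated invariant section belongs to $\mathscr X$.

**Lemma 3.4.** *Let $\alpha$ be irrational, and let $z\mapsto C_z\in{\rm SL}_2(\mathscr X)$ be holomorphic near $E\in\mathbb R$. Suppose that, for real $z$ near $E$, the family is real and monotonic and $L(C_z)=0$. Then there is $\xi\in\mathscr X$ with ${\rm Im}\,\xi>0$ and $C_E(t)\cdot\xi(t)=\xi(t+\alpha)$, where the dot denotes the Möbius action.*

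*Proof.* We work in the unit disk. By **C2**, $\xi_z=B_z^{-1}\cdot0$ is an invariant section for real $z$. It extends holomorphically, with values in $C(\mathbb T)$, to a neighborhood of a disk $|z-E|\le\varrho$. For small $\varrho$, the extension satisfies $|\xi_z|<1$, and it is invariant by analytic continuation.

Let $\eta=|{\rm Im}\,z|>0$. Monotonicity and the Cauchy–Riemann equations show that, for small $\varrho$ and $z$ on one side of the real axis, the maps $\Phi_t(\zeta)=C_z(t)\cdot\zeta$ send the closed unit disk into $\{|\zeta|\le1-c\eta\}$. On the other side, the same is true of their inverses. We treat the first case, since the second only requires replacing $\alpha$ with $-\alpha$.

By the Schwarz lemma, $\Phi_t$ contracts the Poincaré metric by the factor $1-c\eta$. Hence the functions
$$\zeta_0=0,\qquad\zeta_{l+1}(t+\alpha)=\Phi_t(\zeta_l(t)),$$
which belong to $\mathscr X$, converge uniformly to $\xi_z$. For $1\le i\le4$, differentiation gives
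$$\zeta_{l+1}^{(i)}(t+\alpha)=\Phi_t'(\zeta_l(t))\,\zeta_l^{(i)}(t)+Q_{i,l}(t).\tag{3.4}$$
Here $Q_{i,l}$ is a polynomial in the derivatives of $\zeta_l$ of order less than $i$ and those of $C_z$ of order at most $i$. Its coefficients are bounded smooth functions of $(C_z,\zeta_l)$. For $i=4$, (3.4) is an identity between measures, in which $C_z^{(4)}$ enters linearly with continuous coefficients.

Iterating (3.4) expresses $\zeta_l^{(i)}$ as a sum of translates of the $Q_{i,l-j}$, each multiplied by the derivative of a composition of $j-1$ maps $\Phi_t$. That derivative is evaluated at a point of modulus at most $1-c\eta$, so it is bounded by $C\eta^{-1}(1-c\eta)^{j-1}$. By induction on $i$ and dominated convergence, $\zeta_l^{(i)}$ converges uniformly for $i\le3$ and in total variation for $i=4$. The same induction bounds the limits by powers of $1/\eta$. Thus, for some integer $N$,
$$\xi_z\in\mathscr X,\qquad\|\xi_z\|_{\mathscr X}\le C|{\rm Im}\,z|^{-N},$$
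where the constants in this proof depend on the family $C_z$.

Cauchy's formula in $C(\mathbb T)$ gives
$$(-\varrho^2)^N\xi_E=\frac1{2\pi{\rm i}}\oint_{|z-E|=\varrho}\bigl((z-E)^2-\varrho^2\bigr)^N\xi_z\,\frac{{\rm d}z}{z-E}.$$
On this circle, $|(z-E)^2-\varrho^2|=2\varrho|{\rm Im}\,z|$. The integrand is therefore bounded in $\mathscr X$. It is also measurable, being almost everywhere a limit of continuous $\mathscr X$-valued functions. Hence $\xi_E\in\mathscr X$. ∎

## 4. The limit operator

### 4.1. Definition and first properties

Fix $p\ge2$, and let $\mathbb P_{p-1}$ be the space of polynomials of degree at most $p-1$. Define
$$w(t)=\min_{Q\in\mathbb P_{p-1}}\int_0^1\bigl((x-t)_+-Q(x)\bigr)^2{\rm d}x,\qquad0\le t\le1,\tag{4.1}$$
and extend $w$ periodically.

**Lemma 4.1.** *We have $w\in\mathscr X$, $w(0)=0$, and $0<w\le1/192$ on $(0,1)$. The only jump is $[w](0)=4$. If $p=2$, then*
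$$w(t)=\frac{t^3(1-t)^3}3\ \text{ on }[0,1],\qquad\hat w(k)=\frac1{4\pi^4k^4}\Bigl(1-\frac{15}{\pi^2k^2}\Bigr)\ \text{ for }k\ne0.\tag{4.2}$$

*Proof.* If $\ell_i$ are the orthonormal Legendre polynomials on $[0,1]$, then
$$w(t)=\frac{(1-t)^3}3-\sum_{i=0}^{p-1}\Bigl(\int_t^1(x-t)\ell_i(x)\,{\rm d}x\Bigr)^2.$$
Thus $w$ is a polynomial on $[0,1]$, equal to $(1-t)^3/3+O((1-t)^4)$ near 1. Since $(x-t)_+-(t-x)_+$ is linear in $x$, we have $w(1-t)=w(t)$. So $w(t)=|t|^3/3+O(t^4)$ near 0, which gives the regularity and the jump.

For $p=2$, direct computation and integration by parts give (4.2), and $\max w=1/192$. Finally, $w$ is non-increasing in $p$, and it is positive on $(0,1)$ because $(x-t)_+$ is not a polynomial. ∎

We choose $h$ in Section 2.3 so that $\|w\|_{\mathscr X}\le1/186$. For $0<\varepsilon\le6$ we put $\omega=\varepsilon w$, so that $\|\omega\|_{\mathscr X}\le1/31$. On $\ell^2(\mathbb Z)$, define
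$$H_t=\Delta+\Delta\Omega_t\Delta,\qquad(\Delta u)_j=2u_j-u_{j+1}-u_{j-1},\qquad\Omega_t={\rm diag}_j\,\omega(t+j\alpha).$$
The operator $H_t$ is norm continuous in $t$ and unitarily equivalent to $H_{t+\alpha}$. Hence its spectrum $\Sigma\subseteq[0,9/2]$ is the same for all $t\in\mathbb T_\alpha$. The density of states $\nu$ is defined by
$$\int F\,{\rm d}\nu=\int_{\mathbb T_\alpha}F(H_t)_{00}\,{\rm d}t.$$
The next lemma is standard for tridiagonal operators [9], and the usual arguments apply here.

**Lemma 4.2.** *A real number $E$ belongs to $\Sigma$ if and only if $H_tu=Eu$ has a non-zero bounded solution for some $t\in\mathbb T_\alpha$. Moreover, $0\in\Sigma={\rm supp}\,\nu$. If $\alpha$ is irrational, then $\nu$ has no atoms, and so $\Sigma$ has no isolated points.*

*Proof.* A non-zero bounded solution is either an eigenvector or yields a Weyl sequence by truncation. In particular, the constant sequence shows that $0\in\Sigma$.

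Conversely, let $E\in\Sigma$. Multiply an approximate eigenvector by all translates of a tent function of width $R$, and average the squared residuals. One of the products $u$ satisfies
$$\|(H_0-E)u\|_2\le CR^{-1}\|u\|_2\le CR^{-1/2}\|u\|_\infty.$$
Translate and normalize it so that $|u_0|=\|u\|_\infty=1$. A subsequence as $R\to\infty$ gives a bounded solution for some phase $t$.

If $F\ge0$ is continuous and $\int F\,{\rm d}\nu=0$, all the diagonal entries of $F(H_t)$ vanish, so $F=0$ on $\Sigma$. This gives ${\rm supp}\,\nu=\Sigma$.

If $\alpha$ is irrational, the outer diagonals of $H_t$ have no zeros for almost every $t$. The projection $P_t$ onto $\ker(H_t-E)$ then has trace at most 4. Since $\nu(\{E\})=\int(P_t)_{jj}\,{\rm d}t$ for every $j$, summation over $j$ gives $\nu(\{E\})=0$. ∎

### 4.2. Reduction to a $2\times2$ cocycle

The equation $H_tu=zu$ is a fourth-order recurrence whose leading coefficient can vanish. We replace it with the system
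$$(\Delta-z)v+z^2\Omega_ty=0,\qquad y+(\Delta+z)\Omega_ty=v.\tag{4.3}$$
If $(v,y)$ solves (4.3), then $u=v-z\Omega_ty$ satisfies
$$\Delta v=zu,\qquad\Delta u=zy,\qquad v=u+\Omega_t\Delta u,\qquad H_tu=zu.\tag{4.4}$$
Conversely, if $z\ne0$ and $H_tu=zu$, then $y=\Delta u/z$ and $v=u+\Omega_t\Delta u$ solve (4.3).

**Lemma 4.3.** *There is an absolute constant $c_0>0$ such that, on the set $\mathcal U=\{|z-2|<3,\ \varepsilon|z|^2<c_0\}$, there is a holomorphic map $z\mapsto r_z\in\mathscr X^{1\times2}$, real for real $z$, with the following properties. We have $\|r_z-\mathbf e_1^T\|_{\mathscr X}\le\min(0.98,C\varepsilon)$, and the cocycle*
$$A_z=A_z^0+z^2\mathbf e_1\,\omega r_z,\qquad A_z^0=\begin{bmatrix}2-z&-1\\1&0\end{bmatrix},$$
*satisfies the following.*

1. *Every orbit $V_j=(v_j,v_{j-1})^T$ gives a solution of (4.3), with $y_j=r_z(t+j\alpha)V_j$.*
2. *A real $E\in\mathcal U\setminus\{0\}$ belongs to $\Sigma$ if and only if $A_E$ is not hyperbolic.*
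3. *There is $\beta_z\in\mathscr X$, holomorphic in $z$ and real for real $z$, such that $\|\beta_z-1\|_{\mathscr X}\le C\varepsilon|z|^2\le1/2$ and $\beta_z^+\det A_z=\beta_z$.*

*Proof.* Writing $A=A_z^0+z^2\mathbf e_1\omega r$, we solve
$$r=\mathbf e_1^T+\mathcal T(r),\qquad\mathcal T(r)=-(2+z)\omega r+(\omega r)^+A+(\omega r)^-(A^-)^{-1}.\tag{4.5}$$
We have $|2+z|\le7$, and both $A_z^0$ and its inverse have norm at most 4. On the ball $\|r\|_{\mathscr X}\le2$, the map $\mathcal T$ therefore has Lipschitz constant at most $15/31+Cc_0\le0.49$. Since $\mathcal T(0)=0$, the fixed point iteration stays in the ball and converges uniformly in $z$. This gives $r_z$ and its bounds.

1\. The first equation in (4.3) is the first row of the recurrence for $V_j$. The second is (4.5) applied to $V_j$.

2\. In view of item 1 and (4.4), it remains to show that every bounded solution of (4.3) comes from an orbit. Let the subscript $j$ on $\omega,r,A$ denote evaluation at $t+j\alpha$. Put $V_j=(v_j,v_{j-1})^T$ and $\chi_j=y_j-r_jV_j$. Then $V_{j+1}=A_jV_j+z^2\omega_j\chi_j\mathbf e_1$. The second equation in (4.3) and (4.5) give
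$$\begin{aligned}\chi_j={}&-(2+z)\omega_j\chi_j+\omega_{j+1}\bigl(\chi_{j+1}+z^2\omega_j\chi_j\,r_{j+1}\mathbf e_1\bigr)\\&+\omega_{j-1}\chi_{j-1}\bigl(1-z^2\omega_{j-1}\,r_{j-1}A_{j-1}^{-1}\mathbf e_1\bigr).\end{aligned}$$
Hence $\|\chi\|_\infty\le(9/31+Cc_0)\|\chi\|_\infty$, and $\chi=0$.

3\. Take two solutions $(v,y)$ and $(\tilde v,\tilde y)$ of (4.3), and put $x=\Omega_ty$ and $\tilde x=\Omega_t\tilde y$. Componentwise,
$$\tilde v\,\Delta v-v\,\Delta\tilde v=z^2(v\tilde x-\tilde vx)=z^2(\tilde x\,\Delta x-x\,\Delta\tilde x).$$
It follows that
$$(v_j\tilde v_{j-1}-v_{j-1}\tilde v_j)-z^2(x_j\tilde x_{j-1}-x_{j-1}\tilde x_j)$$
does not depend on $j$. Along an orbit, $(x_j,x_{j-1})^T=X(t+j\alpha)V_j$, where $X$ has rows $\omega r$ and $(\omega r)^-(A^-)^{-1}$. The conserved quantity is then $\beta(t+j\alpha)\det[V_j,\tilde V_j]$, with $\beta=1-z^2\det X$. This proves item 3. ∎

We set $\tilde A_z=(\beta_z^+/\beta_z)^{1/2}A_z$. This cocycle has determinant 1, is conjugate to $A_z$, and satisfies
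$$\|\tilde A_z-A_z^0\|_{\mathscr X}\le C\varepsilon|z|^2.\tag{4.6}$$

### 4.3. Absence of intervals

The next proposition uses the jump of $w'''$ and needs no Diophantine condition.

**Proposition 4.4.** *There is $c_2>0$ such that, for every irrational $\alpha$, the function $E\mapsto L(\tilde A_E)$ does not vanish identically on any open interval contained in $\{0<E\le9/2,\ \varepsilon E^2\le c_2\}$.*

*Proof.* We first make the family monotonic. Let
$$x=1-z/2,\qquad U_z=\begin{bmatrix}1&x\\0&1\end{bmatrix},\qquad C_z=U_z^{-1}\tilde A_zU_z.$$
With $A_z^0$ in place of $\tilde A_z$, we obtain $C_z^0=\left[\begin{smallmatrix}x&x^2-1\\1&x\end{smallmatrix}\right]$, for which
$$\det[C_E^0v,\partial_EC_E^0v]=\tfrac12\bigl(v_2^2+(v_1+xv_2)^2\bigr)\ge c\|v\|^2.$$
By (4.6) and Cauchy's estimate on a disk of radius $\sqrt{c_2}$, both $C_E-C_E^0$ and its derivative in $E$ are $O(\sqrt{c_2})$. So $C_E$ is monotonic if $c_2$ is small.

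Suppose that the Lyapunov exponent vanishes near $E$. Take $\xi$ from Lemma 3.4, and put
$$V=(\beta_E\,{\rm Im}\,\xi)^{-1/2}\,U_E\begin{bmatrix}\xi\\1\end{bmatrix}\in\mathscr X^2.$$
Then $A_EV=\lambda V^+$ for some $\lambda\in\mathscr X$. Since $\det[V,\bar V]=2{\rm i}/\beta_E$, item 3 of Lemma 4.3 gives $|\lambda|=1$.

Define $\lambda_j$, for $j\in\mathbb Z$, by $\lambda_0=1$ and $\lambda_{j+1}(t)=\lambda(t+j\alpha)\lambda_j(t)$. The sequence $\lambda_j(t)V(t+j\alpha)$ is an orbit. By (4.4),
$$u_j(t)=\lambda_j(t)\phi(t+j\alpha),\qquad\phi=(\mathbf e_1^T-E\omega r_E)V\in\mathscr X,$$
is a bounded solution of $H_tu(t)=Eu(t)$.

Write $u_j=u_j(0)$ and $\dot u_j=[u_j](0)$. The product rule gives
$$\dot u_j=s_ju_j+\lambda_j(0)[\phi](j\alpha),\qquad s_0=0,\qquad s_{j+1}-s_j=\frac{[\lambda](j\alpha)}{\lambda(j\alpha)}.$$
The jumps of $\lambda$ and $\phi$ are summable, so there are constants $s_\pm$ such that
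$$\dot u_j=s_\pm u_j+o(1)\qquad\text{as }j\to\pm\infty.\tag{4.7}$$
Now take the jump at $t=0$ in $H_tu(t)=Eu(t)$. Since $\alpha$ is irrational, only the entry of $\Omega_t$ with index 0 contributes. Denoting by $\mathbf d$ the unit sequence at that index, we get
$$(H_0-E)\dot u=-4\varepsilon(\Delta u)_0\,\Delta\mathbf d.$$
Multiply the $j$th equation by $u_j$, without complex conjugation, and sum over $|j|\le R$. By the symmetry of $H_0$,
$$-4\varepsilon(\Delta u)_0^2=\sum_{|j|\le R<|i|}(H_0)_{ji}(u_j\dot u_i-\dot u_ju_i).$$
The right-hand side has boundedly many non-zero terms, and each tends to 0 as $R\to\infty$ by (4.7). Therefore
$$0=(\Delta u)_0=E\,r_E(0)V(0).$$
The row $r_E(0)$ is real, so it annihilates both $V(0)$ and $\bar V(0)$. These vectors are independent, and hence $r_E(0)=0$. This contradicts $\|r_E-\mathbf e_1^T\|_{\mathscr X}<1$. ∎

**Theorem 4.5.** *Let $1\le\tau<3/2$. There is $c_3=c_3(p,\tau)>0$ such that, for every $\alpha\in{\rm DC}(\gamma,\tau)$, the set $\{E\in\Sigma:\varepsilon E^2\le c_3\gamma^2\}$ is nowhere dense.*

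*Proof.* Choose $\sigma\in(2\tau,3)$. By (2.1), $|f|_1\le C\|f\|_{\mathscr X}$. For small $c_3$, (4.6) shows that Proposition 3.3 applies to $\tilde A_E$ at every $E>0$ in the set. This cocycle is not hyperbolic by Lemma 4.3, so its Lyapunov exponent is zero. By Proposition 4.4, the set contains no interval. ∎

### 4.4. Gaps near the lower edge

For rational and well approximable $\alpha$, we open gaps directly. In this subsection, $\sigma=2.9$.

**Lemma 4.6.** *Let $k_*\alpha\equiv\delta\pmod1$, with $0<\delta\le1/2$ and $q=|k_*|\le N$. Suppose that $\langle k\alpha\rangle\ge\delta$ for all non-zero modes with $|k|\le2N$, and that $\varepsilon\delta^2\le c$. Then there is $\theta\in[\delta/2,3\delta/2]$ with the following property. If*
$$E=2-2\cos\pi\theta,\qquad g_\theta=\omega r_E\begin{bmatrix}1\\{\rm e}^{\pi{\rm i}\theta}\end{bmatrix},$$
*then $E\notin\Sigma$ provided that*
$$|\hat g_\theta(k_*)|>C\varepsilon^2\delta^2q^{-\sigma}+C\varepsilon N^{-\sigma}.\tag{4.8}$$
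*The Fourier coefficient is taken on $\mathbb T_\alpha$. The last term may be omitted if there are no modes with $|k|>N$.*

*Proof.* For $\theta\in[\delta/2,3\delta/2]$, let $P=\left[\begin{smallmatrix}1&1\\{\rm e}^{-\pi{\rm i}\theta}&{\rm e}^{\pi{\rm i}\theta}\end{smallmatrix}\right]$. Then $P^{-1}{\rm SL}_2(\mathbb R)P={\rm SU}(1,1)$ and $P^{-1}A_E^0P=R_\theta$. Using $(A_E^0)^{-1}\mathbf e_1=-\mathbf e_2$, we find
$$P^{-1}A_EP=R_\theta\left(I-{\rm i}\kappa\begin{bmatrix}1\\-1\end{bmatrix}\omega r_EP\right),\qquad\kappa=\frac{E^2}{2\sin\pi\theta}\in[c\delta^3,C\delta^3].$$
The scalar factor relating $\tilde A_E$ to $A_E$ is $1+O(\varepsilon\delta^4)$. Hence $P^{-1}\tilde A_EP=R_\theta{\rm e}^F$, where, in the norm of $\mathscr X$,
$$F=O(\varepsilon\delta^3),\qquad F_{12}=-{\rm i}\kappa g_\theta+O(\varepsilon^2\delta^6).$$
By (2.1), the same estimates hold for $|\cdot|_1$. This is also true on a finite $\mathbb T_\alpha$, where each Fourier coefficient is the sum of the ordinary ones over a residue class.

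If $|k|\le N$ and $k\ne k_*$, then
$$\langle k\alpha-\theta\rangle\ge\langle(k-k_*)\alpha\rangle-\delta/2\ge\delta/2.$$
We may thus apply Lemma 3.1 with $K=1$ and $\delta/2$ in place of $\delta$. By (3.1) and (3.2), $\tilde A_E$ is conjugate to $\pm M{\rm e}^{G_2(t)}$, where $M=R_{\theta-\delta}{\rm e}^{G_0}$ and
$$\|G_0\|\le C\varepsilon\delta^3,\qquad(G_0)_{12}=-{\rm i}\kappa\hat g_\theta(k_*)+O(\varepsilon^2\delta^5q^{-\sigma}),\qquad\|G_2\|_\infty\le C\varepsilon\delta^3N^{-\sigma}.$$
If there are no modes beyond $N$, then $G_2=0$.

The entry $M_{11}={\rm e}^{\pi{\rm i}(\theta-\delta)}+O(\varepsilon\delta^3)$ is continuous in $\theta$. Its imaginary part has opposite signs at $\theta=\delta/2$ and $\theta=3\delta/2$. Choose $\theta$ for which $M_{11}$ is real. Then $M$ is Hermitian, and $|M_{12}|\ge|(G_0)_{12}|/2$. Under (4.8), the cocycle is hyperbolic by **C1**, and Lemma 4.3 gives $E\notin\Sigma$. ∎

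**Theorem 4.7.** *For every irrational $\alpha$ and every $\varepsilon\in(0,6]$, the set $\Sigma$ has infinitely many gaps accumulating at 0.*

*Proof.* Since 0 is a non-isolated point of $\Sigma$, it suffices to find arbitrarily small positive numbers outside $\Sigma$. If $\alpha\in{\rm DC}(\gamma,7/5)$ for some $\gamma$, they are provided by Theorem 4.5.

Otherwise, infinitely many continued fraction denominators $q$ of $\alpha$ satisfy $\delta=\langle q\alpha\rangle\le q^{-7/5}$. The next denominator exceeds $1/(2\delta)$, so $\langle k\alpha\rangle\ge\delta$ for $0<|k|\le1/(2\delta)$. For large $q$, Lemma 4.6 applies with $k_*=\pm q$ and $N=1/(4\delta)$. The right-hand side of (4.8) is
$$O(q^{-5.7}+q^{-4.06})=o(q^{-4}).$$
As $q\to\infty$, the function $g_\theta$ tends in $\mathscr X$ to $g=\omega y$, where $y=r_0(1,1)^T$. By (2.1) and (2.2), it remains to prove that the sum of the jumps of $g$ is not zero.

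The matrix $A_0$ fixes $(1,1)^T$, so (4.5) gives $y+2g-g^+-g^-=1$. Denote by $y_j,g_j$ the values of $y,g$ at $j\alpha$, and by $\dot y_j,\dot g_j$ their jumps there. Then
$$y_j+(\Delta g)_j=1,\qquad\dot y_j+(\Delta\dot g)_j=0,\qquad\dot g_j=\omega(j\alpha)\dot y_j+4\varepsilon y_0\mathbf d_j.$$
The values are bounded and the jumps are summable. Summation by parts gives
$$\sum_j\dot g_j=\sum_j\dot g_j\bigl(y_j+(\Delta g)_j\bigr)=\sum_j(\dot g_jy_j-g_j\dot y_j)=4\varepsilon y_0^2.$$
This is positive, because $|y_0-1|\le0.98$. ∎

**Theorem 4.8.** *Let $p=2$. There is an absolute constant $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $\alpha=a/b$ is in lowest terms with $b\ge2$, then $\nu([0,E])=1/b$ for some $E\notin\Sigma$.*

*Proof.* Apply Lemma 4.6 with $\delta=1/b$, $N=b/2$, and $k_*a\equiv1\pmod b$, where $q=|k_*|\le b/2$. By (4.2),
$$4\pi^4\hat w(\pm1)<-\frac12,\qquad\frac1{2k^4}\le4\pi^4\hat w(k)\le\frac1{k^4}\quad\text{for }|k|\ge2.$$
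Since $\sum_{|k|\ge2}k^{-4}<1/5$, both for $q=1$ and for $q\ge2$ we obtain
$$\Bigl|\sum_{k\equiv k_*\ ({\rm mod}\ b)}\hat w(k)\Bigr|\ge cq^{-4}.$$
Moreover, $\|g_\theta-\varepsilon w\|_{\mathscr X}\le C\varepsilon^2$. The left-hand side of (4.8) is therefore at least $(c\varepsilon-C\varepsilon^2)q^{-4}$. On the right-hand side the last term is absent, and the first is at most $C\varepsilon^2q^{-4}$ because $\delta\le1/q$. Thus $E\notin\Sigma$ for small $\varepsilon$.

The matrix $H_0$ is $b$-periodic, so it is a block Laurent matrix generated by a Hermitian $b\times b$ trigonometric polynomial. The measure $\nu$ is the distribution of the eigenvalues of this polynomial. Hence $b\,\nu([0,E])$ is an integer, and it is positive because $0\in{\rm supp}\,\nu$. Since $H_0\ge\Delta$, comparison of the generating polynomials gives $\nu([0,E])\le\theta\le3/(2b)$. The integer is therefore 1. ∎

## 5. Summary of the spectral properties

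For $p\ge2$ and $0<\varepsilon\le6$, we have proved the following.

**S1.** $0\in\Sigma={\rm supp}\,\nu\subseteq[0,9/2]$. If $\alpha$ is irrational, $\nu$ has no atoms.

**S2.** If $\alpha$ is irrational, infinitely many gaps of $\Sigma$ accumulate at 0.

**S3.** If $\alpha\in{\rm DC}(\gamma,\tau)$ with $\tau<3/2$, then $\Sigma$ is nowhere dense near 0. If also $\varepsilon\le c_3\gamma^2/21$, then $\Sigma$ is a Cantor set.

**S4.** If $p=2$, $\varepsilon\le\varepsilon_0$, and $\alpha=a/b$ is in lowest terms with $b\ge2$, then $\Sigma$ has a gap with mass exactly $1/b$ to its left.

## 6. Application to FE discretizations on non-matching meshes

### 6.1. Problem formulation

For $\rho\ge0$, consider the system of [4, Section 6] with unit diffusion coefficient:
$$-u''+v'=f,\qquad-u'-\rho v=g\qquad\text{in }(0,1),\qquad u,v\in H_0^1(0,1).$$

### 6.2. Galerkin discretization

Let $m=m_n\ge n$. We approximate $u$ in the space $\mathbb U\subset H_0^1(0,1)$ of continuous piecewise polynomials of degree at most $p$ on $m$ equal cells, with any basis $\{\varphi_i\}$. We approximate $v$ in the space $\mathbb V$ spanned by the hat functions $\psi_1,\ldots,\psi_{n-1}$ on $n$ equal cells. The Galerkin matrix and its Schur complement are
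$$\begin{bmatrix}K_n&B_n\\B_n^T&-\rho M_n\end{bmatrix},\qquad S_n=-\rho M_n-B_n^TK_n^{-1}B_n,$$
where $K_n=[\int\varphi_j'\varphi_i']$, $B_n=[\int\psi_j'\varphi_i]$, and $M_n=[\int\psi_j\psi_i]$.

### 6.3. Spectral analysis of the Schur complement

Let $\Delta_n={\rm tridiag}(-1,2,-1)$, of size $n-1$, and let $\mathbf 1$ be the vector of all ones.

**Lemma 6.1.** *With $\alpha_n=m/n$ and $\varepsilon_n=6/((1+\rho)\alpha_n^3)$, we have*
$$nS_n=(1+\rho)\Bigl(\frac16H^{(n)}-I\Bigr)+\frac1n\mathbf 1\mathbf 1^T,\qquad H^{(n)}=\Delta_n+\varepsilon_n\Delta_n\,{\rm diag}_j\bigl(w(j\alpha_n)\bigr)\,\Delta_n.\tag{6.1}$$

*Proof.* Let $v=\sum v_j\psi_j$, with real coefficient vector $\mathbf v$. Let $\mathcal P$ be the $L^2$ projection onto the discontinuous piecewise polynomials of degree at most $p-1$ on the mesh with $m$ cells. The derivatives of the functions in $\mathbb U$ are exactly those piecewise polynomials with zero mean. Integration by parts gives
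$$\mathbf v^TB_n^TK_n^{-1}B_n\mathbf v=\max_{0\ne u\in\mathbb U}\frac{(\int vu')^2}{\int(u')^2}=\int v^2-\int(v-\mathcal Pv)^2-\Bigl(\int v\Bigr)^2.$$
An open cell of length $1/m$ contains at most one node $j/n$. If it contains none, then $v=\mathcal Pv$ on it. Otherwise, $v$ differs on the cell from a linear function by $-n(\Delta_n\mathbf v)_j(x-j/n)_+$. The relative position of the node in the cell is the fractional part of $j\alpha_n$. Rescaling (4.1), and using $w(0)=0$ for nodes shared by the two meshes, we obtain
$$\int(v-\mathcal Pv)^2=\frac{n^2}{m^3}\sum_{j=1}^{n-1}w(j\alpha_n)(\Delta_n\mathbf v)_j^2.$$
Since $nM_n=I-\Delta_n/6$ and $\int v=\mathbf 1^T\mathbf v/n$, formula (6.1) follows. ∎

**Lemma 6.2.** *Suppose either that $m_n/n\to\alpha>1$ with $\alpha$ irrational, or that $m_n/n=\alpha=a/b>1$ with $n$ running through the multiples of $b$. Put $\varepsilon=6/((1+\rho)\alpha^3)$. Then $\{nS_n\}_n$ has a limiting distribution $\mu$, which is the image of $\nu$ under $E\mapsto(1+\rho)(E/6-1)$.*

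*Proof.* We use the method of moments. For fixed $l$, the entry $h_l(t,\alpha,\varepsilon)=(H_t^l)_{00}$ is jointly continuous in its arguments. All but $O(l)$ diagonal entries of $(H^{(n)})^l$ are equal to $h_l(j\alpha_n,\alpha_n,\varepsilon_n)$.

The points $j\alpha_n$, $1\le j<n$, become equidistributed in $\mathbb T_\alpha$. This is clear in the rational case. In the irrational case it follows from Weyl's criterion, because for fixed $k\ne0$
$$\Bigl|\sum_{j=1}^{n-1}{\rm e}^{2\pi{\rm i}kj\alpha_n}\Bigr|\le\frac1{|\sin\pi k\alpha_n|}=O(1).$$
So the moments of the uniformly bounded matrices $H^{(n)}$ converge to those of $\nu$. By interlacing, the rank-one term in (6.1) does not affect the limit. ∎

**Theorem 6.3.** *Let $p\ge2$, $\rho\ge0$, and $m_n/n\to\alpha>1$ with $\alpha$ irrational.*

1. *The limiting spectrum of $\{nS_n\}_n$ has infinitely many gaps, accumulating at its minimum $-(1+\rho)$. There is no function $f$ with finitely many continuous pieces, of any size and in any number of variables, such that $\{nS_n\}_n\sim_\lambda f$.*
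2. *If $\alpha\in{\rm DC}(\gamma,\tau)$ with $\tau<3/2$, the limiting spectrum is nowhere dense near its minimum. There is a constant $C(p,\tau)$ such that, if in addition*
$$(1+\rho)\,\alpha^3\gamma^2\ge C(p,\tau),\tag{6.2}$$
*then the limiting spectrum is a Cantor set, and no symbol of $\{nS_n\}_n$ is continuous on any non-empty open set.*
3. *All the conclusions of item 2 hold for every $\alpha\in(1,\infty)$ outside a set of measure at most $C(p)(1+\rho)^{-1/2}$. They also hold for $\alpha=\sqrt N$, where $N\ge N_0(p)$ is any non-square integer.*

*Proof.* Items 1 and 2 follow from Lemma 6.2, properties **S1**–**S3**, and Lemma 2.2.

For item 3, take $\tau=7/5$ and
$$\gamma_j=\Bigl(\frac{C(p,7/5)}{(1+\rho)j^3}\Bigr)^{1/2},\qquad j\ge1.$$
Every $\alpha\in[j,j+1]\cap{\rm DC}(\gamma_j,7/5)$ satisfies (6.2). The rest of $[j,j+1]$ has measure at most $2\gamma_j\sum_{k\ge1}k^{-7/5}$. Summation over $j$ gives the stated bound.

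If $\alpha=\sqrt N$, $k\ge1$, and $l$ is the integer nearest to $k\alpha$, then
$$|k\alpha-l|=\frac{|k^2N-l^2|}{k\alpha+l}\ge\frac1{3\alpha k}.$$
Thus $\alpha\in{\rm DC}(1/(3\alpha),1)$, and the left-hand side of (6.2) is at least $\alpha/9$. ∎

**Theorem 6.4.** *Let $p=2$, $\rho\ge0$, and $m_n/n=a/b>1$, where $a/b$ is in lowest terms and $n$ runs through the multiples of $b$. Then $\{nS_n\}_n$ has a $b\times b$ trigonometric polynomial as a symbol. If $(1+\rho)(a/b)^3\ge6/\varepsilon_0$, then the size of every symbol with one continuous piece is a multiple of $b$.*

*Proof.* Let $f$ be the $b\times b$ trigonometric polynomial that generates $H_0$. By Lemma 6.2, $(1+\rho)(f/6-I_b)$ is a symbol. The second assertion is trivial for $b=1$. For $b\ge2$, property **S4** gives a point $x\notin{\rm supp}\,\mu$ with $\mu((-\infty,x])=1/b$. By Lemma 2.2, a symbol of size $s$ with one continuous piece must have $s/b\in\mathbb Z$. ∎

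**Remark 6.5.** These obstructions concern the exact distribution. The quasi-periodic term in $nS_n$ has norm at most $(n/m)^3/12$. The scalar symbol $-(1+\rho)(2+\cos\theta)/3$ of the matching case therefore remains a good approximation, although its range is an interval.

**Remark 6.6.** We have not proved that the limiting spectrum is a Cantor set for every irrational $\alpha>1$. In the range $\varepsilon E^2\le c_2$, the Diophantine condition is used only to show that the Lyapunov exponent vanishes on the spectrum. By Proposition 4.4, an extension of the result of [17] from Schrödinger operators to the family $\tilde A_E$ would remove the condition in that range.
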